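\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}[definition]{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BS}{\bar{\mathcal{B}}_S}
\newcommand{\BI}{\bar{\mathcal{B}}_I}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gc}{\mathcal{G}_{\mathrm{c}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\xinit}{\bm{x}_{\mathrm{init}}}
\newcommand{\sinit}{\bm{s}_{\mathrm{init}}}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of uniform strong universality\\ of reservoir systems with recurrent neural networks}
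\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yasumoto and Tanaka proved that one recurrent neural network (RNN) reservoir can approximate every member of a class of dynamical systems to a prescribed accuracy, with only the linear readout depending on the target.
We give a short proof of this theorem, for finite-length and for left-infinite inputs, whose only external ingredient is the Weierstrass approximation theorem.
The proof covers the space of inputs instead of the space of systems, and it obtains the readout from the responses of the target to finitely many fixed inputs.
For strictly contracting targets and error $\varepsilon$, an explicit version lowers the bound on the number of hidden nodes from $\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$ to $\exp(O(\log^2(1/\varepsilon)))$.
\end{abstract}

\tableofcontents

\section{Introduction}
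In reservoir computing \citep{Jaeger2001,Maass2002}, an input sequence drives a dynamical system that is never trained, and learning is confined to a readout of its state.
This paper concerns what can be approximated in this way when the reservoir is a recurrent neural network (RNN) and the readout is linear.

Universality theorems for reservoir systems differ in how the reservoir is chosen.
\citet{YT} distinguish three settings.
\begin{itemize}
 \item The reservoir may depend on the target, which they call weak universality. Examples are \citet{GO2018}, \citet{GO2021} and, in continuous time, \citet{AOR2026}.
 \item The reservoir is drawn at random, and the error is controlled in probability or in the mean \citep{GGO2023,LiYang2025}.
 \item One reservoir serves a whole class of targets, which they call strong universality \citep{Cuchiero2022}. It is called uniform if one error bound holds throughout the class.
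\end{itemize}
The main theorem of \citet[Theorems~22 and~38]{YT} is the uniform strong universality of RNN reservoir systems for dynamical systems whose state maps are of the Barron class.
Their proof begins with a uniform approximation bound for feedforward neural networks (FNNs) with bounded parameters \citep{Caragea2023}, which rests on empirical process theory.
They then cover the parameter space, propagate the error from state maps to filters, and run one RNN for each element of the covering.
Finally, they cascade the result so that left-infinite inputs determine its state.

We prove the same theorem without approximating any state map.
The state of a target is, exactly or nearly, a function of a window of recent inputs, and these functions have a common Lipschitz constant.
One partition of unity on the set of windows therefore reconstructs all of them from their values at the same finitely many points.
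The reservoir only has to store the window and to approximate that partition of unity, and neither task involves the target.

The ingredients are classical.
A delay line followed by a static nonlinearity appears in \citet{BoydChua1985}, and RNN realizations of it are used by \citet{GO2021}, \citet{GGO2023} and \citet{LiYang2025}; these are the constructions closest to ours.
That one hidden layer suffices for a compact family of functions is due to \citet{ChenChen1995}, and we include a short proof of the version that we need.
What we add is the observation that these ideas prove the theorem directly, together with an encoding of the inputs under which one reservoir handles both the initial transient and the left-infinite case.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:fnn} states the approximation result for FNNs.
Sections~\ref{sec:fin} and~\ref{sec:inf} prove the theorem for finite-length and left-infinite inputs, with the supporting proofs in Appendix~\ref{app:main}.
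Section~\ref{sec:disc} and Appendix~\ref{app:disc} contain supplements on which the theorem does not depend, and Section~\ref{sec:conc} concludes.

Our contributions are the following.
\begin{itemize}
 \item We give an elementary proof of both forms of the theorem. It applies to any class of domain-preserving state maps with a common Lipschitz constant, assumed uniformly state contracting when inputs are left-infinite (Sections~\ref{sec:fin} and~\ref{sec:inf}).
 \item We make the reservoir explicit and obtain a much smaller bound on its size (Section~\ref{ssec:scale}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
The setting is that of \citet{YT}.
Fix $p\in[1,\infty]$, dimensions $D,E\in\mathbb{N}_+$ and radii $S,I>0$.
States of targets lie in $\BS:=\{\bm{x}\in\R^D\mid\norm{\bm{x}}_p\le S\}$, and inputs lie in $\BI:=\{\bm{u}\in\R^E\mid\norm{\bm{u}}_p\le I\}$.
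Time runs over $\mathcal{T}_T:=\{-T+1,\ldots,0\}$ or over $\mathcal{T}_{-\infty}:=\{\ldots,-1,0\}$.

We write $\rho(y):=\max\{0,y\}$ for the rectified linear unit (ReLU), and $\bm{\rho}$ for its componentwise action.
The standard basis of $\R^Q$ is $\bm{e}_1,\ldots,\bm{e}_Q$.
A finite set $\Theta\subset\R^Q\times\R$ specifies the hidden layer
\[
 \bm{\Phi}_\Theta:\R^Q\to\R^\Theta,\qquad
 \bm{\Phi}_\Theta(\bm{z}):=\bigl(\rho(\bm{k}^\top\bm{z}-c)\bigr)_{(\bm{k},c)\in\Theta}.
\]

\subsection{Target dynamical systems}
A target is a map $\bm{g}:\BS\times\BI\to\BS$, which generates states by
\begin{equation}\label{eq:target}
 \bm{x}(t)=\bm{g}(\bm{x}(t-1),\bm{u}(t)).
\end{equation}
For inputs indexed by $\mathcal{T}_T$, let $V_{\bm{g},\bm{x}}(\bm{u})_t$ be the state at time $t$ when $\bm{x}(-T)=\bm{x}$.
All targets share an initial state $\xinit\in\BS$.

\begin{definition}[Barron class; \citealp{Barron1993,Caragea2023}]\label{def:barron}
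Let $\mathcal{B}$ be a bounded subset of a Euclidean space with $\bm{0}\in\mathcal{B}$, and put $\norm{\bm{\omega}}_{\mathcal{B}}:=\sup_{\bm{y}\in\mathcal{B}}\abs{\bm{\omega}^\top\bm{y}}$.
A function $g:\mathcal{B}\to\R$ belongs to $\mathcal{Z}_{M,\mathcal{B}}$ if $\abs{g(\bm{0})}\le M$ and the Fourier transform $\tilde{g}$ of some extension of $g$ satisfies
\[
 g(\bm{y})=g(\bm{0})+\int(e^{i\bm{\omega}^\top\bm{y}}-1)\tilde{g}(\bm{\omega})\,d\bm{\omega}\quad(\bm{y}\in\mathcal{B}),
 \qquad
 \int\norm{\bm{\omega}}_{\mathcal{B}}\abs{\tilde{g}(\bm{\omega})}\,d\bm{\omega}\le M.
\]
\end{definition}

\begin{assumption}[target class]\label{asm}
There are constants $M,L>0$ such that every target $\bm{g}=(g_1,\ldots,g_D)$ in the class $\G$ has the following properties.
\begin{enumerate}
 \item[(a)] $g_d\in\mathcal{Z}_{M,\BS\times\BI}$ for $d=1,\ldots,D$.
 \item[(b)] $\norm{\bm{g}(\bm{x},\bm{u})-\bm{g}(\bm{x}',\bm{u})}_p\le L\norm{\bm{x}-\bm{x}'}_p$ for all $\bm{x},\bm{x}'\in\BS$ and $\bm{u}\in\BI$.
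\end{enumerate}
\end{assumption}

\begin{remark}
\citet{YT} also require $\sup\norm{\bm{g}}_p\le P$ for a constant $P<S$.
We do not need this margin.
We use (a) only to obtain a common Lipschitz constant with respect to the input.
\end{remark}

\subsection{Approximating reservoir systems}
An RNN reservoir system has the form
\begin{equation}\label{eq:rnn}
 \bm{s}(t)=\bm{r}(\bm{s}(t-1),\bm{u}(t)):=A\bm{\rho}\bigl(B\bm{s}(t-1)+C\bm{u}(t)+\bm{d}\bigr)+\bm{d}',
 \qquad \bm{y}(t)=W\bm{s}(t),
\end{equation}
with matrices and vectors of arbitrary compatible finite sizes and with $\bm{y}(t)\in\R^D$.
We call $\bm{r}$ an RNN reservoir map and $W$ a readout.
For inputs indexed by $\mathcal{T}_T$, let $V^W_{\bm{r},\sinit}(\bm{u})_t$ be the output $\bm{y}(t)$ when $\bm{s}(-T)=\sinit$.

\section{Approximation by feedforward neural networks with a fixed hidden layer}\label{sec:fnn}
For $\K\subset\R^Q$, we call $\bm{h}:\K\to\BS$ $\Lambda$-Lipschitz if $\norm{\bm{h}(\bm{z})-\bm{h}(\bm{z}')}_p\le\Lambda\norm{\bm{z}-\bm{z}'}_\infty$ for all $\bm{z},\bm{z}'\in\K$.
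The following variant of a result of \citet{ChenChen1995} is all that we need about FNNs.
Its proof is in Appendix~\ref{app:fnn}.

\begin{proposition}[fixed hidden layer]\label{pp:fnn}
Let $\K\subset\R^Q$ be non-empty and compact, and let $\delta>0$.
There are a finite set $\Theta\subset\R^Q\times\R$, points $\bm{\zeta}_1,\ldots,\bm{\zeta}_J\in\K$ and vectors $\bm{w}_1,\ldots,\bm{w}_J\in\R^\Theta$ such that, for every $\Lambda>0$ and every $\Lambda$-Lipschitz $\bm{h}:\K\to\BS$,
\begin{equation}\label{eq:fnn}
 \sup_{\bm{z}\in\K}\norm{\bm{h}(\bm{z})-W_{\bm{h}}\bm{\Phi}_\Theta(\bm{z})}_p\le(\Lambda+S)\delta,
 \qquad\text{where }W_{\bm{h}}:=\sum_{j=1}^J\bm{h}(\bm{\zeta}_j)\bm{w}_j^\top.
\end{equation}
\end{proposition}

Enlarging $\Theta$ and padding the $\bm{w}_j$ with zeros preserves \eqref{eq:fnn}.
We therefore always assume that $\Theta$ contains $(\bm{e}_1,0),\ldots,(\bm{e}_Q,0)$.

\section{Uniform strong universality: Finite-length inputs}\label{sec:fin}
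\subsection{Overview}
Fix the input length $T\in\mathbb{N}_+$.
We express the state of a target and the state of a suitable reservoir as functions of the same window of inputs.
The theorem then follows from Proposition~\ref{pp:fnn}.

\subsection{Definition}
\begin{definition}[uniform strong universality]
The worst approximation error of a reservoir map $\bm{r}$, an initial state $\sinit$ and readouts $(W(\bm{g}))_{\bm{g}\in\G}$ is
\[
 \sup_{\bm{g}\in\G}\ \sup_{\bm{u}\in(\BI)^T}\ \max_{t\in\mathcal{T}_T}\
 \norm{V_{\bm{g},\xinit}(\bm{u})_t-V^{W(\bm{g})}_{\bm{r},\sinit}(\bm{u})_t}_p.
\]
RNN reservoir systems have uniform strong universality for $\G$ if, for every $\varepsilon>0$, some RNN reservoir map, initial state and readouts make this error at most $\varepsilon$.
\end{definition}

\subsection{Result}
\begin{theorem}[{\citealp[Theorem~22]{YT}}]\label{th:fin}
Under Assumption~\ref{asm}, RNN reservoir systems have uniform strong universality for $\G$ on inputs of length $T$.
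\end{theorem}

\subsection{Outline of proof}
\subsubsection{Windows of inputs}
The same readout has to work at every time step, so a window must distinguish an input from the absence of one.
We encode $\bm{u}\in\BI$ injectively as
\[
 \bm{v}(\bm{u}):=\bm{u}/I+(2,\ldots,2)^\top\in[1,3]^E,
\]
and we use $\bm{0}$ as a blank.
Put $\mathcal{A}:=\bm{v}(\BI)\cup\{\bm{0}\}$ and $Q:=ET$.
The set of windows is the compact set $\K:=\mathcal{A}^T\subset[0,3]^Q$.
Given an input sequence, let $\bm{a}(t):=\bm{v}(\bm{u}(t))$, with $\bm{a}(t):=\bm{0}$ before the sequence starts.
The window at time $t$ is
\begin{equation}\label{eq:window}
 \bm{z}(t):=(\bm{a}(t-T+1),\ldots,\bm{a}(t))\in\K.
\end{equation}

\subsubsection{Targets as functions of the window}
For $\bm{g}\in\G$, define $\hat{\bm{g}}:\BS\times\mathcal{A}\to\BS$ by $\hat{\bm{g}}(\bm{x},\bm{v}(\bm{u})):=\bm{g}(\bm{x},\bm{u})$ and $\hat{\bm{g}}(\bm{x},\bm{0}):=\xinit$.
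Define $\bm{h}_{\bm{g}}:\K\to\BS$ by
\[
 \bm{h}_{\bm{g}}(\bm{a}_1,\ldots,\bm{a}_T):=\bm{\xi}_T,\qquad
 \text{where }\bm{\xi}_0:=\xinit,\quad\bm{\xi}_j:=\hat{\bm{g}}(\bm{\xi}_{j-1},\bm{a}_j).
\]
For $t\in\mathcal{T}_T$, the window $\bm{z}(t)$ consists of blanks followed by the codes of all inputs received so far. Hence
\begin{equation}\label{eq:exact}
 V_{\bm{g},\xinit}(\bm{u})_t=\bm{h}_{\bm{g}}(\bm{z}(t)).
\end{equation}

\begin{lemma}[common Lipschitz constant]\label{lem:lip}
Let $\lambda:=\max\{(DE)^{1/p}M,2S\}$ and $\Lambda_T:=\lambda\sum_{i=0}^{T-1}L^i$.
Then $\bm{h}_{\bm{g}}$ is $\Lambda_T$-Lipschitz for every $\bm{g}\in\G$.
\end{lemma}

\subsubsection{A reservoir that stores the window}
Windows are non-negative, so $\bm{\Phi}_\Theta(\bm{z}(t))$ already contains a copy of $\bm{z}(t)$, in the coordinates $(\bm{e}_n,0)$.
We feed this copy back without its oldest block.
Let $\Pi:\R^\Theta\to\R^{Q-E}$ select the coordinates $(\bm{e}_{E+1},0),\ldots,(\bm{e}_Q,0)$, of which there are none if $T=1$, and set
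\begin{equation}\label{eq:res}
 \bm{r}_\Theta(\bm{s},\bm{u}):=\bm{\Phi}_\Theta\bigl(\Pi\bm{s},\bm{v}(\bm{u})\bigr).
\end{equation}
This is $\bm{\rho}$ applied to an affine function of $(\bm{s},\bm{u})$.
It is thus of the form \eqref{eq:rnn}, with $\abs{\Theta}$ hidden nodes, $A$ the identity and $\bm{d}'=\bm{0}$.

\begin{lemma}[states of the reservoir]\label{lem:res}
For inputs of length $T$ and $\sinit=\bm{0}$, the states of $\bm{r}_\Theta$ are $\bm{s}(t)=\bm{\Phi}_\Theta(\bm{z}(t))$, $t\in\mathcal{T}_T$.
For a left-infinite input sequence, $\bm{r}_\Theta$ has exactly one state sequence in $\R^\Theta$, and it is given by the same formula.
\end{lemma}

The two lemmas are proved in Appendices~\ref{app:lip} and~\ref{app:res}.

\subsubsection{Proof of Theorem~\ref{th:fin}}
Apply Proposition~\ref{pp:fnn} to $\K$ with $\delta:=\varepsilon/(\Lambda_T+S)$.
Take the reservoir map $\bm{r}_\Theta$, the initial state $\bm{0}$ and the readouts $W(\bm{g}):=W_{\bm{h}_{\bm{g}}}$.
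By \eqref{eq:exact} and Lemma~\ref{lem:res}, the error at time $t$ is the left-hand side of
\begin{equation}\label{eq:main}
 \norm{\bm{h}_{\bm{g}}(\bm{z}(t))-W(\bm{g})\bm{\Phi}_\Theta(\bm{z}(t))}_p\le(\Lambda_T+S)\delta.
\end{equation}
This inequality holds for all $\bm{g}$, $\bm{u}$ and $t$ by Lemma~\ref{lem:lip} and \eqref{eq:fnn}, and its right-hand side is $\varepsilon$.
\qed

\section{Uniform strong universality: Left-infinite inputs}\label{sec:inf}
\subsection{Overview}
A left-infinite input sequence must determine the state sequence of the reservoir, which is the echo state property (ESP) of \citet{Jaeger2001}.
By Lemma~\ref{lem:res}, $\bm{r}_\Theta$ already has this property.
It remains only to choose the window length $T$.

\subsection{Assumptions on target dynamical systems}
\begin{definition}[contracting targets]
Fix positive numbers $\Delta_T$ with $\Delta_T\to0$ as $T\to\infty$.
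Let $\Gc$ consist of the $\bm{g}\in\G$ that are uniformly state contracting with this sequence, that is,
\begin{equation}\label{eq:usc}
 \norm{V_{\bm{g},\bm{x}}(\bm{u})_0-V_{\bm{g},\bm{x}'}(\bm{u})_0}_p<\Delta_T
 \qquad(T\in\mathbb{N}_+,\ \bm{x},\bm{x}'\in\BS,\ \bm{u}\in(\BI)^T).
\end{equation}
\end{definition}
For $\bm{g}\in\Gc$ and $\bm{u}\in(\BI)^{\mathcal{T}_{-\infty}}$, equation \eqref{eq:target} has exactly one solution in $\BS$, which we denote by $U_{\bm{g}}(\bm{u})$.\footnote{%
This is standard. Let $\bm{x}_T(t)$ be the state reached from $\xinit$ under $\bm{u}(t-T+1),\ldots,\bm{u}(t)$.
By \eqref{eq:usc}, it is within $\Delta_T$ of $\bm{x}_{T'}(t)$ for every $T'>T$, and of the value at $t$ of every solution.
So it converges as $T\to\infty$, and only the limit can be a solution.
The limit is one because $\bm{x}_{T+1}(t)=\bm{g}(\bm{x}_T(t-1),\bm{u}(t))$.}

\subsection{Definition of uniform strong universality}
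A reservoir map $\bm{r}$ induces a bounded filter if it has ESP and its states are bounded uniformly over inputs and times.
We then write $U^W_{\bm{r}}(\bm{u})_t:=W\bm{s}(t)$.

\begin{definition}[left-infinite version]
The worst approximation error of such a map $\bm{r}$ and readouts $(W(\bm{g}))_{\bm{g}\in\Gc}$ is
\[
 \sup_{\bm{g}\in\Gc}\ \sup_{\bm{u}\in(\BI)^{\mathcal{T}_{-\infty}}}\ \sup_{t\in\mathcal{T}_{-\infty}}\
 \norm{U_{\bm{g}}(\bm{u})_t-U^{W(\bm{g})}_{\bm{r}}(\bm{u})_t}_p.
\]
RNN reservoir systems have uniform strong universality for $\Gc$ if, for every $\varepsilon>0$, some RNN reservoir map inducing a bounded filter and some readouts make this error at most $\varepsilon$.
\end{definition}

\subsection{Result}
\begin{theorem}[{\citealp[Theorem~38]{YT}}]\label{th:inf}
Under Assumption~\ref{asm}, RNN reservoir systems have uniform strong universality for $\Gc$ on left-infinite inputs.
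\end{theorem}

\subsection{Proof of Theorem~\ref{th:inf}}
Choose $T$ with $\Delta_T\le\varepsilon/2$.
Take $\bm{r}_\Theta$ and $W(\bm{g})$ from the proof of Theorem~\ref{th:fin} for length $T$ and error $\varepsilon/2$.
By Lemma~\ref{lem:res}, the unique state sequence is $\bm{\Phi}_\Theta(\bm{z}(t))$.
Since $\bm{\Phi}_\Theta$ is Lipschitz and $\K$ is compact, $\bm{r}_\Theta$ induces a bounded and continuous filter.

The windows now contain no blanks.
Thus $U_{\bm{g}}(\bm{u})_t$ and $\bm{h}_{\bm{g}}(\bm{z}(t))$ are produced by the same $T$ inputs, starting from $U_{\bm{g}}(\bm{u})_{t-T}$ and from $\xinit$, respectively.
By \eqref{eq:usc}, they differ by less than $\Delta_T$.
Inequality \eqref{eq:main} holds at every point of $\K$, and so
\[
 \norm{U_{\bm{g}}(\bm{u})_t-W(\bm{g})\bm{\Phi}_\Theta(\bm{z}(t))}_p\le\Delta_T+(\Lambda_T+S)\delta\le\varepsilon
\]
for all $\bm{g}\in\Gc$, $\bm{u}$ and $t$.
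\qed

\section{Discussion}\label{sec:disc}
\subsection{Scale and error of the reservoir}\label{ssec:scale}
The Weierstrass theorem gives no bound on $\abs{\Theta}$.
A trigonometric partition of unity avoids that theorem and makes the hidden layer explicit.
For an integer $N\ge2$, let
\[
 \Theta_N:=\bigl\{(\bm{k},c)\bigm|\bm{k}\in\Z^Q,\ \norm{\bm{k}}_\infty<N,\ c\in N^{-Q-1}\Z,\ \abs{c}\le3NQ\bigr\}.
\]
This set contains every $(\bm{e}_n,0)$, and $\abs{\Theta_N}=(2N-1)^Q(6QN^{Q+2}+1)\le7Q\,2^QN^{2Q+2}$.

\begin{proposition}[explicit hidden layer]\label{pp:explicit}
If $\K\subset[0,3]^Q$, then Proposition~\ref{pp:fnn} holds with $\Theta=\Theta_N$ and $\delta=2\pi\sqrt{Q/N}$.
\end{proposition}

The proof is in Appendix~\ref{app:explicit}.
Substituting this $\delta$ into the proofs of Theorems~\ref{th:fin} and~\ref{th:inf} gives the following bounds.

\begin{corollary}[upper bounds of the worst approximation error]\label{cor:rate}
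With window length $T$, the reservoir $\bm{r}_{\Theta_N}$ has at most $7ET\,2^{ET}N^{2ET+2}$ hidden nodes.
With the readouts above, its worst approximation error is at most $2\pi(\Lambda_T+S)\sqrt{ET/N}$ for $\G$ on inputs of length $T$, and at most $\Delta_T+2\pi(\Lambda_T+S)\sqrt{ET/N}$ for $\Gc$ on left-infinite inputs.
\end{corollary}

This reservoir depends only on $E$, $I$, $T$ and $N$.
For a fixed input length, $O(\varepsilon^{-4ET-4})$ nodes give error $\varepsilon$.
For strictly contracting targets, that is, for $L<1$, we have $\Lambda_T\le\lambda/(1-L)$ and may take $\Delta_T=3SL^T$.
Error $\varepsilon$ on left-infinite inputs is then reached with $T=O(\log(1/\varepsilon))$ and $N=O(\varepsilon^{-2}\log(1/\varepsilon))$, hence with
\[
 \exp\bigl(O(\log^2(1/\varepsilon))\bigr)
\]
hidden nodes. The implied constants depend on $D,E,M,S$ and $L$.

\subsection{Comparison with existing work}
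For strictly contracting targets, \citet[Proposition~42]{YT} obtain error $O(N^{-1/2})$ with $N^{O(N)}$ hidden nodes, which is $\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$ nodes for error $\varepsilon$.
The difference comes from the role of the readout.
Theirs selects one component of the reservoir, so the reservoir must contain a near copy of every target.
Ours forms linear combinations, so the reservoir only has to span such copies.
On the other hand, their readouts range over a finite set, which gives them a bound on the pseudo-dimension that we do not pursue here.

Another route to Theorem~\ref{th:inf} would be to take a finite net of the target filters by the Arzel\`a--Ascoli theorem, to apply the weak universality theorem of \citet{GO2021} to each element, and to concatenate the networks.
That route leaves the construction inside the cited theorem, whose proof uses the universal approximation theorem both for the target and for a chain of approximate identity maps.
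It also gives no bound on the size.
In \eqref{eq:res} the memory is exact, and no concatenation of reservoirs is needed.

\subsection{A case of a sigmoid activation function}
\citet{YT} note that their theorem also holds for monotone Lipschitz sigmoid functions.
Since $\bm{r}_\Theta$ has finite memory, this case follows from the ReLU case by a perturbation argument similar to that of \citet{GO2021}; see Appendix~\ref{app:sig}.

\begin{proposition}[sigmoid activation]\label{pp:sig}
Let $\sigma:\R\to[0,1]$ be continuous, with limits $0$ at $-\infty$ and $1$ at $+\infty$.
Theorems~\ref{th:fin} and~\ref{th:inf} remain true when $\rho$ is replaced by $\sigma$ in \eqref{eq:rnn}.
\end{proposition}

\section{Conclusion}\label{sec:conc}
Uniform strong universality of RNN reservoir systems follows from three facts.
The targets are, up to a truncation error, uniformly Lipschitz functions of a window of inputs.
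One hidden layer approximates all such functions.
That layer can also store the window itself.
The resulting reservoir is asymptotically much smaller than the concatenated one.
Its size is still exponential in $ET$, however, and we have not shown that Corollary~\ref{cor:rate} is optimal.

\appendix
\section{Proofs of the results used for universality}\label{app:main}
\subsection{Proof of Proposition~\ref{pp:fnn}}\label{app:fnn}
Cover $\K$ by finitely many open $\norm{\cdot}_\infty$-balls of radius $\delta$ with centers $\bm{\zeta}_1,\ldots,\bm{\zeta}_J\in\K$.
Divide the functions $\rho(\delta-\norm{\bm{z}-\bm{\zeta}_j}_\infty)$ by their sum, which is positive on $\K$.
This gives continuous functions $\phi_j$ that satisfy, on $\K$,
\begin{equation}\label{eq:pu}
 \phi_j\ge0,\qquad\sum_j\phi_j=1,\qquad\sum_j\phi_j(\bm{z})\norm{\bm{z}-\bm{\zeta}_j}_\infty\le\delta.
\end{equation}

We approximate the $\phi_j$ by the classical route through exponentials \citep[see][]{Pinkus1999,Ritter1999}.
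By the Weierstrass theorem, polynomials are uniformly dense in the continuous functions on a compact subset of $\R^Q$.
Applied in the variables $e^{z_1},\ldots,e^{z_Q}$, it shows that each $\phi_j$ is a uniform limit on $\K$ of linear combinations of functions $\exp(\bm{k}^\top\bm{z})$.
On a compact interval, $\exp$ is a uniform limit of its piecewise linear interpolants.
Moreover:
\begin{itemize}
 \item[($*$)] If $c_0<c_1<\cdots<c_n$, a piecewise linear interpolant with knots $c_1,\ldots,c_n$ agrees on $[c_1,c_n]$ with a linear combination of $\rho(y-c_0),\ldots,\rho(y-c_{n-1})$.
\end{itemize}
Indeed, for $l=1,\ldots,n$ in turn, choose the coefficient of $\rho(y-c_{l-1})$ to match the value at $c_l$.
Hence each $\phi_j$ is within $\delta/J$ on $\K$ of a finite linear combination of nodes $\rho(\bm{k}^\top\bm{z}-c)$.
Collecting all these nodes in $\Theta$, we obtain $\bm{w}_j\in\R^\Theta$ with
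\begin{equation}\label{eq:pu_approx}
 \sum_j\abs{\phi_j(\bm{z})-\bm{w}_j^\top\bm{\Phi}_\Theta(\bm{z})}\le\delta\qquad(\bm{z}\in\K).
\end{equation}

None of these choices involves $\bm{h}$. Now write
\[
 \bm{h}(\bm{z})-W_{\bm{h}}\bm{\Phi}_\Theta(\bm{z})
 =\sum_j\phi_j(\bm{z})\bigl(\bm{h}(\bm{z})-\bm{h}(\bm{\zeta}_j)\bigr)
 +\sum_j\bigl(\phi_j(\bm{z})-\bm{w}_j^\top\bm{\Phi}_\Theta(\bm{z})\bigr)\bm{h}(\bm{\zeta}_j).
\]
The first sum has norm at most $\Lambda\delta$ by \eqref{eq:pu}, and the second at most $S\delta$ by \eqref{eq:pu_approx}.
\qed

\subsection{Proof of Lemma~\ref{lem:lip}}\label{app:lip}
Put $\mathcal{B}:=\BS\times\BI$, and let $\bm{u}\ne\bm{u}'$ be inputs with codes $\bm{a},\bm{a}'$.
The point $(\bm{0},I(\bm{u}-\bm{u}')/\norm{\bm{u}-\bm{u}'}_p)$ lies in $\mathcal{B}$, so $\abs{\bm{\omega}^\top(\bm{0},\bm{u}-\bm{u}')}\le\norm{\bm{\omega}}_{\mathcal{B}}\norm{\bm{u}-\bm{u}'}_p/I$.
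By Definition~\ref{def:barron} and $\abs{e^{i\alpha}-e^{i\beta}}\le\abs{\alpha-\beta}$,
\[
 \abs{g_d(\bm{x},\bm{u})-g_d(\bm{x},\bm{u}')}\le M\norm{\bm{u}-\bm{u}'}_p/I\le E^{1/p}M\norm{\bm{a}-\bm{a}'}_\infty.
\]
Thus $\norm{\hat{\bm{g}}(\bm{x},\bm{a})-\hat{\bm{g}}(\bm{x},\bm{a}')}_p\le\lambda\norm{\bm{a}-\bm{a}'}_\infty$.
This also holds if exactly one of $\bm{a},\bm{a}'$ is the blank, because then $\norm{\bm{a}-\bm{a}'}_\infty\ge1$ and the left-hand side is at most $2S$.
Every map $\hat{\bm{g}}(\cdot,\bm{a})$, including the constant map for the blank, has Lipschitz constant at most $L$.
The sequences defining $\bm{h}_{\bm{g}}(\bm{z})$ and $\bm{h}_{\bm{g}}(\bm{z}')$ therefore satisfy
\[
 \norm{\bm{\xi}_j-\bm{\xi}'_j}_p\le L\norm{\bm{\xi}_{j-1}-\bm{\xi}'_{j-1}}_p+\lambda\norm{\bm{z}-\bm{z}'}_\infty,\qquad\bm{\xi}_0=\bm{\xi}'_0.
\]
Iterating $T$ times proves the lemma.
\qed

\subsection{Proof of Lemma~\ref{lem:res}}\label{app:res}
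For arbitrary $\bm{b}_1,\ldots,\bm{b}_T\in\R^E$, the definition of $\Pi$ gives
\begin{equation}\label{eq:shift}
 \Pi\bm{\Phi}_\Theta(\bm{b}_1,\ldots,\bm{b}_T)=(\bm{\rho}(\bm{b}_2),\ldots,\bm{\rho}(\bm{b}_T)).
\end{equation}
Windows are non-negative, so $\bm{r}_\Theta(\bm{\Phi}_\Theta(\bm{z}(t-1)),\bm{u}(t))=\bm{\Phi}_\Theta(\bm{z}(t))$.
This proves existence in the left-infinite case.
It also proves the finite-length case by induction, since $\bm{r}_\Theta(\bm{0},\bm{u}(-T+1))=\bm{\Phi}_\Theta(\bm{z}(-T+1))$.

For uniqueness, let $\bm{s}(t)$ be any left-infinite state sequence, and put $\bm{b}(t):=(\Pi\bm{s}(t-1),\bm{a}(t))$, so that $\bm{s}(t)=\bm{\Phi}_\Theta(\bm{b}(t))$.
By \eqref{eq:shift}, the blocks of $\bm{b}(t)$ satisfy
\begin{equation}\label{eq:blocks}
 \bm{b}_T(t)=\bm{a}(t),\qquad\bm{b}_j(t)=\bm{\rho}(\bm{b}_{j+1}(t-1))\quad(j<T).
\end{equation}
Downward induction on $j$ gives $\bm{b}_j(t)=\bm{a}(t-T+j)$ for all $t$, that is, $\bm{b}(t)=\bm{z}(t)$.
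\qed

\section{Proofs of Propositions in Discussion}\label{app:disc}
\subsection{Proof of Proposition~\ref{pp:explicit}}\label{app:explicit}
By the last paragraph of Appendix~\ref{app:fnn}, it suffices to arrange \eqref{eq:pu} and \eqref{eq:pu_approx}.
We use translates of the Fej\'er kernel, as in Jackson's interpolation polynomials \citep[Chapter~X]{Zygmund1959}.
Passing from trigonometric polynomials to networks is also a known device \citep{ChenChen1995,MM1995}.

Let
\[
 f(y):=\Bigl|\frac1N\sum_{l=0}^{N-1}e^{ily}\Bigr|^2=\frac1{N^2}\sum_{l,l'=0}^{N-1}e^{i(l-l')y},
\]
and let $\abs{y}_*$ be the distance from $y$ to $2\pi\Z$. Then
\begin{equation}\label{eq:fejer}
 \sum_{m=0}^{N-1}f(y-2\pi m/N)=1,\qquad f(y)\abs{y}_*^2\le\pi^2/N^2.
\end{equation}
The identity holds because only the terms with $l=l'$ survive the summation over $m$.
The inequality follows from $f(y)\abs{e^{iy}-1}^2=\abs{e^{iNy}-1}^2/N^2\le4/N^2$ and $\abs{e^{iy}-1}\ge2\abs{y}_*/\pi$.

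Let $\bm{y}_1,\ldots,\bm{y}_J$, with $J=N^Q$, be the points of $(2\pi/N)\{0,\ldots,N-1\}^Q$, and put
\[
 \phi_j(\bm{z}):=\prod_{n=1}^Qf(z_n-y_{j,n}),\qquad
 \dist(\bm{z},\bm{z}'):=\Bigl(\sum_{n=1}^Q\abs{z_n-z'_n}_*^2\Bigr)^{1/2}.
\]
The $\phi_j$ are non-negative, and \eqref{eq:fejer} gives $\sum_j\phi_j=1$ and $\sum_j\phi_j(\bm{z})\dist(\bm{z},\bm{y}_j)^2\le\pi^2Q/N$.
Let $\bm{\zeta}_j$ minimize $\dist(\cdot,\bm{y}_j)$ on $\K$.
Corresponding coordinates of points of $\K$ differ by at most $3<\pi$, so for $\bm{z}\in\K$,
\[
 \norm{\bm{z}-\bm{\zeta}_j}_\infty\le\dist(\bm{z},\bm{\zeta}_j)\le2\dist(\bm{z},\bm{y}_j).
\]
The Cauchy--Schwarz inequality now gives \eqref{eq:pu} with $\delta=2\pi\sqrt{Q/N}$.

Expanding the product and taking real parts shows that $\phi_j(\bm{z})$ is an average of terms $\cos(\bm{k}^\top\bm{z}-\bm{k}^\top\bm{y}_j)$ with $\bm{k}\in\Z^Q$ and $\norm{\bm{k}}_\infty<N$.
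Each term is a function of $\bm{k}^\top\bm{z}$ with Lipschitz constant $1$, and $\abs{\bm{k}^\top\bm{z}}\le3(N-1)Q$ on $\K$.
Linear interpolation at the knots $N^{-Q-1}\Z$ changes it by at most $N^{-Q-1}$.
By ($*$) with $c_0=-3NQ$, the interpolant agrees on $\K$ with a linear combination of nodes in $\Theta_N$.
Averaging yields $\bm{w}_j$ with $\abs{\phi_j-\bm{w}_j^\top\bm{\Phi}_{\Theta_N}}\le N^{-Q-1}$ on $\K$.
The sum over $j$ is at most $1/N\le\delta$, which is \eqref{eq:pu_approx}.
\qed

\subsection{Proof of Proposition~\ref{pp:sig}}\label{app:sig}
Fix a ReLU system from the proof of Theorem~\ref{th:fin} or~\ref{th:inf} with error at most $\varepsilon/2$.
Let $R:=\max_{(\bm{k},c)\in\Theta}(4\norm{\bm{k}}_1+\abs{c})\ge4$ and $0<\eta\le1/T$.

Choose $n\in\mathbb{N}_+$ with $\gamma:=R/n\le\eta/3$, and put $\tilde{\rho}(y):=\gamma\sum_{l=1}^n\sigma(\beta(y-l\gamma))$.
Take $\beta$ so large that $\abs{\sigma(\beta y)-1_{y>0}}\le1/n$ whenever $\abs{y}\ge\gamma/2$.
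For each $y$, at most one $l$ has $\abs{y-l\gamma}<\gamma/2$.
Hence $\tilde{\rho}$ is within $2\gamma$ of the staircase $\gamma\sum_{l=1}^n1_{y>l\gamma}$, which is within $\gamma$ of $\rho$ on $[-R,R]$.
Consequently,
\begin{equation}\label{eq:perturb}
 \abs{\tilde{\rho}(y')-\rho(y)}\le\eta+\abs{y'-y}\qquad(\abs{y'}\le R,\ y\in\R).
\end{equation}

Replace $\rho$ by $\tilde{\rho}$ in $\bm{r}_\Theta$.
The new map has the form \eqref{eq:rnn} with activation $\sigma$, and \eqref{eq:shift} and \eqref{eq:blocks} hold with $\tilde{\rho}$ in place of $\rho$.
For left-infinite inputs, \eqref{eq:blocks} again has exactly one solution, which gives the unique state sequence, and the filter is bounded and continuous.
For either kind of input, each block of $\bm{b}(t)$ arises from the corresponding block of $\bm{z}(t)\in[0,3]^Q$ by fewer than $T$ applications of $\tilde{\rho}$.
Induction with \eqref{eq:perturb} gives $\norm{\bm{b}(t)-\bm{z}(t)}_\infty\le T\eta\le1$.
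In particular, $\abs{\bm{k}^\top\bm{b}(t)-c}\le R$ for all $(\bm{k},c)\in\Theta$.
By \eqref{eq:perturb} once more, each coordinate of the state changes by at most $(1+RT)\eta$.

By the formula for $W_{\bm{h}}$ in \eqref{eq:fnn}, the output changes by at most $S(1+RT)\eta\sum_j\norm{\bm{w}_j}_1$.
This bound does not depend on the target, and it is at most $\varepsilon/2$ for small $\eta$.
\qed

\end{document}
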